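\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\rk}{rk}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Alphabet-Independent Bounds on Locally Recoverable Codes with Many Recovering Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code has locality $r$ and availability $t$ if each of its symbols can be computed from any one of $t$ disjoint sets of at most $r$ other symbols. Tamo and Barg bounded the rate of such a code by about $t^{-1/r}$. For codes of any length over any alphabet, linear or not, we prove that the rate is at most $\ln(t+1)/t$ if $r=2$, and is $O_r(t^{-1/(r-1)}/\log t)$ if $r\ge3$. Matroids attain the second bound up to a factor depending only on $r$, so Shannon's inequalities alone cannot improve its order. We also show that, for large enough dimension $k$, availability somewhat above $(n/k)^s$ allows one to replace $r$ by $r-s$ in the leading term of the Tamo--Barg distance bound. Here $0\le s\le r-1$, and $s$ must be an integer unless the code is linear.
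\end{abstract}

\section{Introduction}
In a storage system, a symbol that can be rebuilt from several disjoint groups of nodes can be served to several users at once. We study what this property costs in rate and distance when the groups are small and numerous.

Let $\cC$ be a code of length $n$ over an alphabet of size $q$, with dimension $k=\log_q|\cC|>0$ and minimum distance $d$. A nonempty set $R\subseteq[n]\setminus\{i\}$ is a \emph{recovering set} of the coordinate $i$ if any two codewords that agree on $R$ also agree at $i$.

\medskip\noindent{\sc Definition:} We call $\cC$ an $(n,k,r,t)$ locally recoverable (LRC) code if each coordinate has $t\ge1$ pairwise disjoint recovering sets of size at most $r$.\medskip

The basic bounds for these codes are due to Tamo and Barg.

\begin{theorem}[\cite{TB,TBF}]\label{thm:old}
Every $(n,k,r,t)$ LRC code satisfies
\begin{equation}\label{eq:TB}
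\frac kn\le\prod_{j=1}^t\Big(1+\frac1{jr}\Big)^{-1}\le(t+1)^{-1/r},\qquad
d\le n-\sum_{i=0}^t\Big\lfloor\frac{k-1}{r^i}\Big\rfloor .
\end{equation}
\end{theorem}

Better rate bounds are known for linear codes with small parameters or regular parity checks \cite{BK,KC}, and further distance bounds appear in \cite{WZ,KF,BK}.

The case $t=\Omega(n)$ is that of zero-error locally correctable codes, for which Katz and Trevisan \cite{KT} also obtained the exponent $1/r$. In this case the exponent $1/(r-1)$ is known. Iceland and Samorodnitsky \cite{IS} proved $k/n=O((\log n/n)^{1/(r-1)})$ for binary linear codes, and Dvir, Gopi, Gu and Wigderson \cite{DGGW} proved $k/n\le n^{-1/(r-1)}(\log n)^{O(1)}$ over every alphabet. For $r=2$ and arbitrary $t$, the rate is $O(\log t/t)$ for binary linear codes \cite{IS} and $O(\log n/t)$ for all codes \cite{DGGW}; see also \cite{BGT}.

Our rate bounds involve neither $n$ nor $q$, and for $r\ge3$ the logarithm moves to the denominator. Put
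\[
\beta_s=1-\frac1{r-s},\qquad 0\le s\le r-1 .
\]

\begin{theorem}\label{thm:main}
Let $\cC$ be an $(n,k,r,t)$ LRC code with $r\ge2$, over any alphabet and not necessarily linear.

(a) If $r=2$, then
\begin{equation}\label{eq:two}
\frac kn\le\frac{\ln(t+1)}t .
\end{equation}
If $r\ge3$, then
\begin{equation}\label{eq:explicit}
\frac kn\le\Big(\frac{36}{t+1}\Big)^{1/(r-1)}
\end{equation}
and, with a constant $C_r$ that depends only on $r$,
\begin{equation}\label{eq:sharp}
\frac kn\le\frac{C_r}{(t+1)^{1/(r-1)}\ln(t+1)} .
\end{equation}

(b) For every $\varepsilon>0$ there is $C=C(r,\varepsilon)$ with the following property. Let $0\le s\le r-1$ and
\begin{equation}\label{eq:hyp}
k\ge C\ln\frac{2n}k,\qquad t\ge C\Big(\frac nk\Big)^s\ln\frac{2n}k .
\end{equation}
If $s$ is an integer, or if $\cC$ is linear, then
\begin{equation}\label{eq:dist}
d\le n-\frac k{\beta_s+\varepsilon}.
\end{equation}
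\end{theorem}

An $(n,k,r,t)$ \emph{matroid} is a matroid of rank $k$ on $[n]$ in which every element is spanned by each of $t$ disjoint nonempty sets of at most $r$ other elements. Its distance $d$ is defined by letting $n-d$ be the largest size of a nonspanning set. The proof of Theorem~\ref{thm:main} for linear codes applies unchanged to matroids, and for them there is a converse.

\begin{theorem}\label{thm:matroid}
Let $r\ge2$, $t\ge1$, $n>rt$, $0<s<r-1$ and $c=1/(er(3e)^r)$. If
\[
k=\Big\lfloor\frac{\beta_s}2\Big(\frac ct\Big)^{1/s}n\Big\rfloor\ge1,
\]
then there is an $(n,k,r,t)$ matroid with $d>n-k/\beta_s$.
\end{theorem}

\noindent{\sc Remarks:}

\noindent1. {\sc On locality two.} For $t=4$ and $t=7$, the bound \eqref{eq:two} is about $0.402$ and $0.297$, against $0.406$ and $0.318$ in \eqref{eq:TB}. For $t=2^m-1$ the binary simplex code has rate $\log_2(2t+2)/(2t+1)$, which is within a factor $2\ln2$ of \eqref{eq:two}. The optimal rate for $r=2$, taken over all alphabets and lengths, is therefore $\Theta(\log t/t)$.

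\smallskip\noindent2. {\sc On the range of the improvement.} For $r\ge3$ our bounds are meant for large $t$. The inequality $t+1\le(n/k)^r$ in \eqref{eq:TB} becomes $t+1\le36(n/k)^{r-1}$ by \eqref{eq:explicit}. For $t=\Omega(n)$, \eqref{eq:sharp} gives $k=O(n^{1-1/(r-1)}/\log n)$, which improves on \cite{DGGW}. In that regime stronger bounds are known under restrictions on the alphabet or the field \cite{KdW,DSW,KM}, and we do not improve those.

\smallskip\noindent3. {\sc On sharpness of the rate bound.} Let $r,t\ge3$ and take $s=r-1-1/\ln t$ in Theorem~\ref{thm:matroid}. Then $s\ge1$, $\beta_s=1/(1+\ln t)$ and $t^{-1/s}\ge e^{-1}t^{-1/(r-1)}$, so the matroid meets \eqref{eq:sharp} up to a factor depending on $r$. A matroid rank function obeys all Shannon inequalities, so these alone cannot give a bound of smaller order. Taking $t$ proportional to $n$ also answers the question in \cite[Sec.~1.3.2]{DGGW} of whether symmetric spanoids attain the lower bound proved there. We do not know whether \emph{codes} come close to \eqref{eq:sharp}; the construction of \cite{WZL} has rate $r/(r+t)$.

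\smallskip\noindent4. {\sc On sharpness of the distance bound.} The sum in \eqref{eq:TB} is less than $kr/(r-1)=k/\beta_0$, however large $t$ is. Thus \eqref{eq:dist} is stronger for every $s>0$ and small $\varepsilon$. For instance, with $r=3$ and $s=1$ the coefficient of $k$ rises from $3/2$ to nearly $2$. For $s<s'<r-1$, the matroids of Theorem~\ref{thm:matroid} with parameter $s'$ satisfy \eqref{eq:hyp} once $t$, and then $n$, are large. Letting $s'\to s$ shows that $\beta_s$ cannot be lowered for matroids. We have not proved \eqref{eq:dist} for nonlinear codes and fractional $s$.

\section{Upper Bounds on the Rate}
\subsection{Recovering systems}
Let $\Cl$ be a closure operator on a set $V$ of $n$ vertices. We say that $A$ \emph{determines} $B$ if $B\subseteq\Cl(A)$. We call $V$ an \emph{$(r,T)$-system} if every vertex $v$ is determined by each of $T$ pairwise disjoint nonempty sets of size at most $r$, the \emph{sets of $v$}. For $K\subseteq V$, let $\rho(K)$ be the least size of a set $S$ such that $K\cup S$ determines $V$.

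For a code, let $\Cl(A)$ consist of the coordinates that are functions of those in $A$. Counting $\{v\}$ among the sets of $v$, an $(n,k,r,t)$ code gives an $(r,T)$-system with $T=t+1$ and $k\le\rho(\emptyset)$. In the language of \cite{DGGW}, $\rho(\emptyset)$ is the rank of a spanoid.

A \emph{block over $K$} is a nonempty set $B$ together with a vertex $\ell$, its \emph{leader}, such that $K\cup\{\ell\}$ determines $B$. The leader need not lie in $B$. A \emph{state} $(K,\cP)$ consists of a set $K$ and a partition $\cP$ of $V\setminus K$ into blocks over $K$. Given $\cS\subseteq\cP$, call a block $B\notin\cS$ \emph{exposed} if some set of its leader misses $B$ and meets at most one block outside $\cS$. The next lemma is a form of the contraction step used in \cite{DSW,BGT,DGGW}.

\begin{lemma}\label{lem:merge}
If $M$ blocks are exposed, then there is a state $(K',\cP')$ such that $K'$ contains $K$ and all blocks of $\cS$, and
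\[
|\cP'|\le|\cP|-|\cS|-M/2,\qquad\rho(K)\le|\cS|+\rho(K').
\]
\end{lemma}
\begin{IEEEproof}
Form a directed graph on the blocks outside $\cS$ and one extra node $*$. From each exposed block draw one arrow, to the block outside $\cS$ met by the set in question, or to $*$ if there is none. Out-degrees are at most one, so every component has a node reachable from all its nodes.

Let $K'$ be the union of $K$, the blocks of $\cS$, and the blocks in the component of $*$. It is determined by $K$ and the leaders of $\cS$. Unite each other component into one block, led by the leader of a node reachable from the whole component. The count follows because no exposed block is a component by itself.
\end{IEEEproof}

\subsection{Proof of the bound for locality two \eqref{eq:two}}
Put $\Phi(0,0)=0$ and
\[
\Phi(w,N)=\int_0^1\frac{dy}{yT/w+(1-y)/N}\qquad(w,N>0).
\]
This is an average of harmonic means, so it is concave and increasing. With $a=T/w$ and $b=1/N$ we have
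\begin{equation}\label{eq:pde}
\frac wN\frac{\partial\Phi}{\partial w}+\frac{NT}w\frac{\partial\Phi}{\partial N}
=\int_0^1\frac{ab\,dy}{(ya+(1-y)b)^2}=1 .
\end{equation}
We prove by induction on $N$ that a state with $N$ blocks and $w=n-|K|$ satisfies $\rho(K)\le\Phi(w,N)$. The case $N=0$ is clear. If some block is exposed for $\cS=\emptyset$, apply Lemma~\ref{lem:merge} and the induction hypothesis.

Otherwise let $\cS$ consist of the block of a uniformly random vertex of $V\setminus K$. At least $T-|B|$ sets of the leader of a block $B$ miss $B$, and each of them meets two blocks. Choosing any vertex of these sets exposes $B$, so $B$ is exposed with probability at least $2(T-|B|)/w$. The state given by Lemma~\ref{lem:merge} therefore has $N'<N$ and
\[
\E N'\le N-1-\sum_B\frac{T-|B|}w=N-\frac{NT}w,\qquad
\E w'\le w-\sum_B\frac{|B|^2}w\le w-\frac wN .
\]
Concavity and \eqref{eq:pde} give $\rho(K)\le1+\E\Phi(w',N')\le\Phi(w,N)$. The partition into singletons now yields $k\le\Phi(n,n)=n\ln(t+1)/t$.\done

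\subsection{Proof of the explicit bound \eqref{eq:explicit}}
For the rest of this section $r\ge3$ and $\alpha=1/(r-1)\le1/2$.

\begin{lemma}\label{lem:geo}
A state with $N$ blocks satisfies $\rho(K)\le7.5\,N^{1-\alpha}(n/T)^\alpha$.
\end{lemma}
\begin{IEEEproof}
Put each block $A$ into $\cS$ independently with probability $p_A=\min\{1,(|A|/T)^\alpha\}$. By concavity, $\E|\cS|\le N^{1-\alpha}(n/T)^\alpha$.

Let $B$ be a block with $x=|B|/T<1$, and take $\tau=T-|B|$ sets of its leader that miss $B$. Let $\cR_j$ be the family of blocks met by the $j$th set, with one block omitted if there are $r$ of them. Put
\[
Y=\sum_{j=1}^\tau\prod_{A\in\cR_j}\frac{\mathbf 1(A\in\cS)}{p_A}.
\]
Then $\E Y=\tau$. A block $A$ belongs to at most $|A|$ of the families $\cR_j$, so the arithmetic--geometric mean inequality gives
\[
\E Y^2=\sum_{i,j}\prod_{A\in\cR_i\cap\cR_j}p_A^{-1}
\le\sum_{i,j}\Big(1+\alpha\sum_{A\in\cR_i\cap\cR_j}\frac T{|A|}\Big)\le\tau^2+\tau T .
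\]
Hence $\Pr(Y>0)\ge\tau/(\tau+T)\ge(1-x)/2$. The events $Y>0$ and $B\notin\cS$ are independent, and together they expose $B$. So $B$ contributes at least $p_B+(1-p_B)(1-x)/4\ge x+(1-x)^2/4\ge1/4$ to $\E(|\cS|+M/2)$. Blocks with $|B|\ge T$ contribute $1$. Thus $\E|\cP'|\le3N/4$ in Lemma~\ref{lem:merge}.

Let $c$ be the least constant that can stand in place of $7.5$ for all states of the system. Jensen's inequality gives $c\le1+c(3/4)^{1-\alpha}$, whence $c\le(1-\sqrt3/2)^{-1}<7.5$.
\end{IEEEproof}

To prove \eqref{eq:explicit} we may assume $T>36$. Put each coordinate into $K$ independently with probability $p=(13/T)^\alpha$ and, as in \cite{TB}, order the coordinates at random. Make $v\notin K$ a leader unless one of its recovering sets consists of elements of $K$ and at most one coordinate preceding $v$. By induction along the order, each coordinate outside $\Cl(K)$ is determined by $K$ and one leader. So there is a state $(\Cl(K),\cP)$ with at most $N$ blocks, where $N$ is the number of leaders.

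Let $X$ count the recovering sets of $v$ with at most one element outside $K$. Given $K$, the coordinate $v$ is a leader with probability at most $1/(1+X)$. The variable $X$ is independent of the event $v\in K$ and dominates a binomial variable with parameters $t$ and $p'=rp^{r-1}(1-p)$. Hence $\E N\le n(1-p)/(Tp')=n/(13r)$. By Lemma~\ref{lem:geo} and $r^\alpha\le\sqrt3$,
\[
\frac kn\le p+7.5(13r)^{\alpha-1}T^{-\alpha}\le p\Big(1+\frac1r\Big)\le\Big(\frac{13e}T\Big)^\alpha .
\]
Since $13e<36$, this proves \eqref{eq:explicit}.\done

\subsection{Schemes and covers}
Most of the cost above comes from a random set of density about $T^{-\alpha}$. To save a logarithm, we assemble a comparable set from blocks of size about $\ln T$ and pay only for their leaders. Feige, Krivelevich and Reichman \cite{FKR} obtained a saving of this kind for bootstrap percolation on random graphs. Our system is arbitrary, so the large blocks must be constructed, and they must be spread evenly over the sets of the vertices.

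In this subsection $T$ is large in terms of $r$, and implied constants depend only on $r$. Put
\[
D=\lceil T^{\alpha/20}\rceil=O(T^{1/40}),\qquad\omega=\frac{nT^{-\alpha}}{\ln T}.
\]
Since $n\ge T$, we have $\omega\ge nT^{-0.6}\ge1$. Write each set of a vertex as a \emph{tuple} $(a_1,\dots,a_{r-1},u)$, repeating entries if necessary. We use two structures, both of which remain valid when $K$ is enlarged.

A \emph{scheme of price $P$} over $K$ has at most $P\omega D$ \emph{labels}, each naming a vertex. Different labels may name the same vertex. The scheme assigns to every $v\in V$ a list of $D$ pairs $(a,u)$, where $a$ is a label and $u$ is a vertex, called the \emph{parent}. The labels in a list are distinct, and so are the parents. For each pair, $K$, $u$ and the vertex named by $a$ together determine $v$.

A \emph{cover of width $L$ and strength $\tau$} over $K$ has families $\cB_1,\dots,\cB_{r-1}$, each consisting of pairwise disjoint blocks over $K$ of size at most $L$. It assigns to every $v\notin K$ a set $J_v$ of at least $\tau$ of its tuples. In each of these tuples, every entry $a_i$ lies in a block $B_i\in\cB_i$, and the \emph{addresses} $(B_1,\dots,B_{r-1})$ of the tuples in $J_v$ are distinct. Since the tuples of $v$ are disjoint, a block occurs in a given position of at most $L$ of these addresses. The singletons form the \emph{trivial cover}, of width $1$ and strength $T$.

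We need a tail bound of the type given by Janson \cite{J}. Let $X$ be a sum of indicators, each a function of some subset of a family of independent variables. Suppose that each subset meets at most $\Delta$ of the subsets, itself included, and that $\E X\ge\mu$. Then, for $0<\gamma<1$,
\begin{equation}\label{eq:tail}
\Pr\big(X<(1-\gamma)\mu\big)\le e^{-\gamma^2\mu/(2\Delta)}.
\end{equation}
Indeed, the indicators split into $\Delta$ classes of independent ones. H\"older's inequality gives $\E e^{-\gamma X/\Delta}\le\exp(-(1-e^{-\gamma})\mu/\Delta)$, and \eqref{eq:tail} follows from Markov's inequality.

The first lemma nearly doubles the blocks of one family, at the expense of discarding most of them.

\begin{lemma}\label{lem:pair}
Let $1/\gamma\ge100$ be an integer, $0<\kappa\le1$ and $\gamma^{11}\kappa\ge1/D$. Suppose that over $K$ there are a scheme of price $P\ge1$ and a cover of width $1/\gamma$ and strength $\tau\ge T^{0.9}$. Fix $i$ and suppose that $|\cB_i|\le\kappa n$. After adding $O(\gamma P\omega)$ vertices to $K$, we can replace $\cB_i$ by at most $\frac12e^{8\gamma}\gamma^9\kappa^2n$ blocks, each a union of at most two old ones, and obtain a cover of strength $\gamma^9\kappa\tau$.
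\end{lemma}
\begin{IEEEproof}
\emph{Cells.} For every $B\in\cB_i$ and every pair $(a,u)$ in the list of its leader, form an \emph{arc} $(B,a,u)$. There are at most $\kappa nD$ arcs. Split the labels into copies so that each occurs on at most $\lceil T^{0.6}\rceil$ arcs. There are now at most $P\omega D+nDT^{-0.6}\le2P\omega D$ labels.

Put $h=\gamma^{-2}$ and $g=\lceil\gamma^3\kappa D\rceil$, so that $h\le g\le D$. From the arcs with a given parent remove, as long as possible, groups of $h$ arcs with a common label. Then remove, as long as possible, groups of $g$ arcs with distinct labels. Call these groups \emph{cells} of the first and second kind. At most $(h-1)(g-1)\le\gamma\kappa D$ arcs per parent are left over. The arcs of a cell belong to distinct blocks.

\emph{Random pairing.} Switch on each label independently with probability $y=\gamma^2/D$, and add the vertices named by these labels to $K$. A cell of the first kind proposes a uniformly random pair of its arcs if its label is on. A cell of the second kind proposes a pair of its arcs if exactly these two have their labels on. A given arc of a cell is proposed with probability
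\[
\frac{2y}h=\frac{2\gamma^4}D\qquad\text{or}\qquad(g-1)y^2(1-y)^{g-2}\ge\frac{\gamma^7\kappa}{4D},
\]
respectively. Put $\pi=e^{5\gamma}\gamma^9\kappa$. Both probabilities are at least $\pi/(\gamma D)$. We may therefore let each cell accept its proposal by an independent coin, with probability at most $\gamma$, so that each of its arcs is in an accepted pair with probability exactly $\pi/D$. The two arcs of an accepted pair \emph{succeed} and are \emph{partners}. Each leftover arc succeeds independently with probability $\pi/D\le\gamma y$ and has no partner.

Keep the blocks that have exactly one successful arc. Unite two kept blocks if their successful arcs are partners, taking the common parent as the new leader. The other kept blocks are unchanged. There is at most one new block for each accepted pair and each successful leftover arc, so the expected number of new blocks is at most
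\begin{equation}\label{eq:count}
\frac\pi D\Big(\frac{\kappa nD}2+\gamma\kappa Dn\Big)=\Big(\frac12+\gamma\Big)\pi\kappa n .
\end{equation}

\emph{Surviving tuples.} Fix a vertex $v$ outside the original set $K$. Call two tuples of $J_v$ \emph{rivals} if their addresses differ only in position $i$. Since $r\ge3$, there is another position, and so a tuple has at most $1/\gamma-1$ rivals. A tuple with $i$th block $B$ \emph{survives} if $B$ is kept and its successful arc has no partner belonging to the $i$th block of a rival. Surviving tuples have distinct new addresses.

Condition on the success of a given arc of $B$. Its partner, if it has one, is uniform among at least $h-1$ arcs. The partner thus belongs to the block of a rival with probability at most $(1/\gamma-1)/(h-1)\le\gamma$. Now condition on the partner as well. Among the labels of the other arcs of $B$, at most one is known to be on, and each of the rest is on with probability at most $y$. These arcs lie in other cells or are left over. Hence the probability that one of them succeeds is at most $\gamma(1+Dy)\le2\gamma$. Summing over the $D$ arcs of $B$, the tuple survives with probability at least $(1-3\gamma)\pi$.

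Survival depends only on the leftover arcs of $B$ and on the labels and private random choices of the cells containing arcs of $B$. These cells have at most $D^2$ labels. Each label occurs in $O(T^{0.6})$ cells, each cell involves at most $D$ blocks, and each block serves at most $1/\gamma\le D$ tuples of $J_v$. So \eqref{eq:tail} applies with $\Delta=O(D^4T^{0.6})=O(T^{0.7})$ and $\mu=(1-3\gamma)\pi\tau$. We have $\gamma^2\mu\ge T^{0.9}/D$ and $(1-\gamma)\mu\ge\gamma^9\kappa\tau$. Thus fewer than $\gamma^9\kappa\tau$ tuples survive with probability at most $1/T$. If this happens, add $v$ to $K$.

\emph{Choice of an outcome.} The expected number of added vertices is at most $2\gamma^2P\omega+n/T\le3\gamma^2P\omega$, so more than $12\gamma P\omega$ are added with probability at most $\gamma/4$. The number of new blocks exceeds $1+\gamma$ times \eqref{eq:count} with probability at most $1/(1+\gamma)\le1-\gamma/2$. Some outcome avoids both events, and $(1+\gamma)(\frac12+\gamma)\pi\kappa\le\frac12e^{8\gamma}\gamma^9\kappa^2$.
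\end{IEEEproof}

For $1\le L\le\ln T$, call a cover \emph{$L$-efficient} if it has width $L$ and, for some $\Pi\in[D^{-1/2},1]$, it has strength $\Pi^{r-1}T$ and $|\cB_i|\le2\Pi n/L$ for all $i$. The trivial cover is $1$-efficient. The next two lemmas lead from schemes to efficient covers and back.

\begin{lemma}\label{lem:cover}
Suppose that over $K$ there is a scheme of integer price $P$, where $10\le P\le(\ln T)^r$. After adding $O(\omega/P)$ vertices to $K$, there is an $L$-efficient cover with $(\ln T)/L=O(\ln P)$.
\end{lemma}
\begin{IEEEproof}
Put $\gamma_j=2^{-j}P^{-2}$, $\kappa_0=\Pi_0=1$, and
\[
\kappa_{j+1}=\tfrac12e^{8\gamma_j}\gamma_j^9\kappa_j^2,\qquad\Pi_{j+1}=\gamma_j^9\kappa_j\Pi_j .
\]
Step $j$ multiplies $\kappa_j/\Pi_j$ by $\frac12e^{8\gamma_j}$, so $\kappa_j\le\Pi_j\le1$ and $\kappa_j\le2^{1-j}\Pi_j$. From $\kappa_{j+1}\ge\gamma_j^{10}\kappa_j^2$ we obtain
\[
\ln\frac1{\kappa_m}\le10\sum_{j<m}2^{m-1-j}\ln(2^jP^2)\le10\cdot2^m\ln(2P^2).
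\]
Let $L=2^m$ be the largest power of two with $20L\ln(2P^2)\le\ln D$. Then $1\le L\le\ln T$ and $(\ln T)/L=O(\ln P)$. Also $\Pi_j\ge\kappa_j\ge D^{-1/2}$ for $j\le m$.

Start from the trivial cover. For $j=0,\dots,m-1$, apply Lemma~\ref{lem:pair} with $\gamma_j,\kappa_j$ to each of the $r-1$ families in turn. Its hypotheses hold: we have $\gamma_j^{11}\kappa_j\ge\kappa_{j+1}^2\ge1/D$, the width is at most $2^{j+1}\le1/\gamma_j$, and the strength is at least $\Pi_m^{r-1}T\ge D^{-(r-1)/2}T\ge T^{0.9}$. The final cover is $L$-efficient with $\Pi=\Pi_m$. The number of added vertices is $O(\sum_j\gamma_jP\omega)=O(\omega/P)$.
\end{IEEEproof}

\begin{lemma}\label{lem:scheme}
Suppose that over $K$ there is an $L$-efficient cover, and let $1\le z\le\ln T$. After adding $O(\omega\ln T/(zL))$ vertices to $K$, there is a scheme of price $O(z^{r-2}(\ln T)/L)$.
\end{lemma}
\begin{IEEEproof}
Select each block of $\cB_i$ independently with probability $y_i$, where
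\[
y_1=\dots=y_{r-2}=\frac{4T^{-\alpha}}{z\Pi},\qquad y_{r-1}=\frac{4Dz^{r-2}T^{-\alpha}}\Pi .
\]
For large $T$ these are all at most $1/(2L)$. Put $\tau_i=\Pi^{r-1}T\prod_{j\le i}(y_j/4)$, so that $\tau_i\ge\tau_{r-1}=D$.

Fix $v\notin K$ and reveal the selections one family at a time. Suppose that before step $i$ we have at least $\tau_{i-1}$ tuples of $J_v$ whose first $i-1$ blocks are selected and whose sequences $(B_i,\dots,B_{r-1})$ are distinct. This holds for $i=1$. If $i\le r-2$, group these tuples by $(B_{i+1},\dots,B_{r-1})$. A group has at most $L$ tuples, and their $i$th blocks are distinct. Retain a tuple if it is the only one in its group whose $i$th block is selected. If $i=r-1$, retain a tuple if its last block is selected.

In both cases a tuple is retained with probability at least $y_i/2$. By \eqref{eq:tail} with $\gamma=1/2$, $\mu=2\tau_i$ and $\Delta\le L^3$, at least $\tau_i$ tuples remain except with probability $\exp(-D/(4L^3))\le1/T$. Thus, with probability $1-O(1/T)$, we end with $D$ tuples whose blocks are all selected and whose last blocks are distinct.

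Add to $K$ the vertices $v$ for which this fails, and the leaders of the selected blocks of $\cB_1,\dots,\cB_{r-2}$. Use the selected blocks of $\cB_{r-1}$ as labels, each naming its leader. A vertex outside the new set $K$ receives the pairs $(B_{r-1},u)$ of its $D$ tuples. The vertices of $K$ share $D$ extra labels, paired with any $D$ distinct parents. The expected numbers of added vertices and of labels are $O(nT^{-\alpha}/(zL))$ and $O(Dz^{r-2}nT^{-\alpha}/L)$. By Markov's inequality, some outcome has both at most three times their expectations.
\end{IEEEproof}

\subsection{Proof of the bound \eqref{eq:sharp}}
Let $G(T)\le1$ be the supremum of $\rho(\emptyset)/n$ over all $(r,T)$-systems, and put $f(T)=T^{-\alpha}/\ln T$. We must show that $G(T)=O(f(T))$ for $T\ge2$. Consider a system with $T$ large.

Apply Lemma~\ref{lem:scheme} to the trivial cover over $\emptyset$ with $z=\ln T$. This gives a scheme over a set of size $O(\omega)$, and we may take its price to be a power of two $P\le(\ln T)^r$. Now apply Lemma~\ref{lem:cover}, followed by Lemma~\ref{lem:scheme} with $z=P^{1/r}$. We add $O(\omega P^{-1/r}\ln P)$ vertices and obtain a scheme of price $O(P^{1-2/r}\ln P)$. This price is at most $P/2$ as long as $P$ exceeds a constant $P_0=P_0(r)\ge10$, so we repeat with $P/2$ in place of $P$. The sum of $P^{-1/r}\ln P$ over all powers of two converges. We therefore reach a scheme of price $P_0$ over a set $K$ of size $O(\omega)$.

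Let $M=144r$. Switch on each label with probability $M^2/D$ and mark each vertex with probability $1/M$, all independently. Add to $K$ the vertices named by the labels that are on; we still have $\E|K|=O(\omega)$. If the list of $v$ has a pair with its label on and its parent marked, let that parent lead $v$. Otherwise, which happens with probability $(1-M/D)^D\le1/M$, let $v$ lead itself. This partitions $V$ into at most $2n/M$ blocks in expectation. Cutting them into pieces of size at most $M$ gives $N$ blocks, where $\E N\le3n/M$.

Take these blocks as the vertices of a new system. A family of blocks determines a block $B$ if their leaders, together with $K$, determine the leader of $B$. For each of the $T$ sets of the leader of $B$, the at most $r$ blocks meeting that set determine $B$. Each such family intersects at most $rM$ of the $T$ families, itself included. So $T'=\lceil T/(rM)\rceil$ of them can be chosen pairwise disjoint, and we have an $(r,T')$-system. It follows that $\rho(\emptyset)\le|K|+G(T')N$. Taking expectations,
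\[
G(T)\le O(f(T))+\frac3MG(T').
\]
For $T\ge(rM)^2$ we have $\frac3Mf(T')\le\frac6M\sqrt{rM}\,f(T)=\frac12f(T)$. Induction on $T$, using $G\le1$ for bounded $T$, completes the proof.\done

\section{A Bound on the Distance: Proof of \eqref{eq:dist}}
Let $H(A)$ be the entropy, to base $q$, of the restriction of a uniformly random codeword to $A\subseteq[n]$, and put $H(A\mid B)=H(A\cup B)-H(B)$. For a linear code $H$ is the rank function. If $H(A)<k$, then $|A|\le n-d$.

Write $\beta=\beta_s$ and $\eta=\varepsilon/4$. We may assume $\varepsilon\le1/r$, so that $\beta+4\eta\le1$, and by \eqref{eq:hyp} we may assume $\eta k\ge1$. Throughout this section we suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
k>(\beta+4\eta)(n-d).
\end{equation}
Call $F\subseteq[n]$ \emph{stable} if $H(A\mid F)>(\beta+\eta)|A|$ for every nonempty $A\subseteq[n]\setminus F$ with $|A|\le\eta k$. If $F$ is stable and $v\notin F$, then every recovering set of $v$ has an element outside $F$.

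Fix $t$ disjoint recovering sets for each coordinate. A \emph{chain of length $m$} is a sequence $X=(v_0,R_1,v_1,\dots,R_m,v_m)$ in which $R_i$ is one of the recovering sets of $v_{i-1}$, $v_i\in R_i$, and the sets $\{v_0\},R_1,\dots,R_m$ are pairwise disjoint. We require $H(\{v_i\})>0$ for all $i$, and we also write $X$ for the set of coordinates of the chain. A chain is \emph{free} of $F$ if no $v_i$ lies in $F$. At step $i$, disjointness excludes at most $r(i-1)$ recovering sets. So if $F$ is stable and $t\ge rm$, each $v_0\notin F$ starts at least $(t-rm)^m$ chains free of $F$.

For integer $s$ we lower the locality by fixing a random set of coordinates, as in \cite{IS,DGGW}. For fractional $s$ we count chains with evenly spaced roots. This is modeled on the rigid extensions of Shelah and Spencer \cite{SS}, and on the use of balanced rooted trees \cite{BC} by Janzer, Sudakov and Tomon \cite{JST} to find small dense subgraphs. See \cite{KW} for the hypergraph version of that problem. The following three lemmas are proved after the main argument.

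\begin{lemma}\label{lem:stable}
Every set $S$ with $|S|\le\eta k$ is contained in a stable set $F(S)$ with $n-|F(S)|\ge\eta k$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $\cC$ be linear, and let the chosen recovering sets be minimal under inclusion. Every chain $X$ of length $m$ has a subset $Z(X)\ni v_0$ of size at most $z=\lfloor sm+3\rfloor$ such that $H(X\mid B)\le\beta|X\setminus B|$ for all $B\supseteq Z(X)$.
\end{lemma}

\begin{lemma}\label{lem:union}
In the setting of Lemma~\ref{lem:rigid}, let $U(W)$ be the union of a set $W$ and all chains $X$ of length $m$ with $Z(X)\subseteq W$. Suppose that $\Delta=z/\eta+rm+1\le\eta k$. If $F$ is stable and $|W\setminus F|\le z$, then $|U(W)\setminus F|\le\Delta$.
\end{lemma}

\medskip\emph{Proof of \eqref{eq:dist} for integer $s$:}
Let $m=\lceil1/\eta\rceil$ and $p=\eta k/(2n)$. Put each coordinate into $S$ independently with probability $p$. Call a recovering set \emph{short} if at most $r-s$ of its elements were not chosen; this has probability at least $p^s$. By \eqref{eq:hyp} and \eqref{eq:tail}, for large $C$ a coordinate has fewer than $rm$ short sets with probability at most $\exp(-tp^s/8)\le p$. Add all such coordinates to $S$. For some outcome $|S|\le\eta k$.

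Let $F=F(S)$. Every coordinate outside $F$ has $rm$ short sets, so there is a chain $X$ of length $m$ that is free of $F$ and uses only short sets. The set $A=X\setminus F$ satisfies $m<|A|\le(r-s)m+1\le\eta k$. Given $F$ and the other elements of $A$, we can recover $v_{m-1},\dots,v_0$ in this order. Therefore
\[
H(A\mid F)\le|A|-m\le\beta|A|+1\le(\beta+\eta)|A|,
\]
which contradicts stability.\done

\emph{Proof of \eqref{eq:dist} for linear codes:}
Shrink the recovering sets to minimal ones. Put $\sigma=\lfloor\eta k\rfloor$ and $m=\lceil\ln(2n/\sigma)\rceil$. Then $m$, $z$ and $\Delta$ are $O_{r,\varepsilon}(\ln(2n/k))$, so for large $C$ we have $z\le\Delta\le\sigma$ and $t\ge rm$. We count the pairs $(S,X)$ in which $|S|=\sigma$ and $X$ is a chain of length $m$ free of $F(S)$. By Lemma~\ref{lem:stable} there are at least $\binom n\sigma\sigma(t-rm)^m$ of them.

Map such a pair to $W=S\cup Z(X)$. The number of possible images is at most
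\[
\sum_{j=0}^z\binom n{\sigma+j}\le2\binom n\sigma\Big(\frac n\sigma\Big)^z .
\]
Call a coordinate \emph{light} if at most $\Delta$ of its recovering sets lie in $U(W)$. This notion depends only on $W$. If $(S,X)$ is mapped to $W$, then every $v_i$ is light, because its recovering sets are disjoint, each has an element outside $F(S)$, and $|U(W)\setminus F(S)|\le\Delta$ by Lemma~\ref{lem:union}.

Given $W$, there are at most $|W|\le2\sigma$ choices of $v_0$. Since $X\subseteq U(W)$, there are then at most $r\Delta$ choices of each successive $(R_i,v_i)$. Given $W$ and $X$, there are at most $2^z$ choices of $S$. Comparing the two counts gives $(t-rm)^m\le4(2n/\sigma)^z(r\Delta)^m$. As $z\le sm+3$ and $(2n/\sigma)^{1/m}\le e$, we obtain
\[
t\le rm+4e^3r\Delta\Big(\frac{2n}\sigma\Big)^s=O_{r,\varepsilon}\Big(\Big(\frac nk\Big)^s\ln\frac{2n}k\Big).
\]
For large $C$ this contradicts \eqref{eq:hyp}.\done

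\emph{Proof of Lemma~\ref{lem:stable}:}
Start with $F=S$ and, while some set $A$ violates stability, adjoin it. At all times $H(F)\le\eta k+(\beta+\eta)|F|$. If $H(F)<k$, as is true initially, then $|F|\le n-d$, and \eqref{eq:contra} gives
\[
H(F)\le\eta k+\frac{\beta+\eta}{\beta+4\eta}\,k\le(1-2\eta)k .
\]
The next step adds at most $\eta k$ to $H(F)$, so $H(F)<k$ persists. At the end $n-|F|\ge k-H(F)\ge\eta k$.\done

\emph{Proof of Lemma~\ref{lem:rigid}:}
By minimality each $R_i\cup\{v_{i-1}\}$ is a circuit, so each of its elements is determined by the others. Put $u=r-1-s$, so that $\beta=u/(1+u)$, and let $u_i=\lfloor iu\rfloor-\lfloor(i-1)u\rfloor\le r-1$. Call the elements of $R_i\setminus\{v_i\}$ \emph{leaves}. Let $Z(X)$ consist of $v_0$, $v_m$ and, for each $i$, all but $\min\{u_i,|R_i|-1\}$ leaves of $R_i$. Then
\[
|Z(X)|\le2+m(r-1)-\lfloor mu\rfloor\le sm+3 .
\]

Let $B\supseteq Z(X)$. The coordinates $v_i$ that lie in $B$ cut the chain into segments. A segment of $j$ circuits has $j-1$ coordinates $v_i$ outside $B$, and some number $\ell\le ju+1$ of leaves outside $B$. Given $B$ and all but one of these leaves, we recover the segment by working from both ends towards the circuit of the omitted leaf. So if $\ell\ge1$, the entropy of the segment given $B$ is at most $\ell-1\le\beta(j-1+\ell)$. If $\ell=0$, it is zero. Summing over the segments proves the lemma.\done

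\emph{Proof of Lemma~\ref{lem:union}:}
Start with $A=W\setminus F$ and adjoin the sets $X\setminus F$ one chain at a time. By Lemma~\ref{lem:rigid} with $B=F\cup A$, the inequality $H(A\mid F)\le z+\beta|A|$ is preserved. Suppose that $|A|$ reaches $z/\eta$. At the first such moment $|A|\le\Delta\le\eta k$ and $H(A\mid F)\le(\beta+\eta)|A|$, which contradicts stability.\done

\section{Matroids Attaining the Bounds: Proof of Theorem~\ref{thm:matroid}}
We choose the recovering sets at random, as in \cite{DGGW}, and then obtain a rank function by truncating Hrushovski's predimension construction \cite{H}. Put $\theta=1/(r-s)=1-\beta_s$ and $x=(c/t)^{1/s}<1$. Call a set \emph{small} if its size is at most $xn$.

Independently for each $v\in[n]$, choose $t$ disjoint $r$-subsets $R$ of $[n]\setminus\{v\}$ uniformly at random. Let $\nu(B)$ be the number of chosen pairs $(v,R)$ with $R\cup\{v\}\subseteq B$.

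\begin{lemma}\label{lem:sparse}
With positive probability, $\nu(B)\le\theta|B|$ for every small set $B$.
\end{lemma}
\begin{IEEEproof}
Let $1\le b\le xn$, $y=b/n$ and $j=\lceil\theta b\rceil\ge b/r$. For a fixed set $B$ of size $b$, any $j$ specified recovering sets of elements of $B$ all lie in $B$ with probability at most $y^{rj}$. Since $ty^s\le c$, we have $erty^r\le(3e)^{-r}y^{1/\theta}\le(y/(3e))^{1/\theta}$. The probability that some set of size $b$ has $\nu(B)\ge j$ is therefore at most
\[
\binom nb\binom{bt}jy^{rj}\le\Big(\frac ey\Big)^b(erty^r)^j\le3^{-b}.
\]
The sum over $b$ is at most $1/2$.
\end{IEEEproof}

Fix such a choice. The function $\delta(B)=|B|-\nu(B)$ is submodular, and $\delta(B)\ge\beta_s|B|$ for small $B$. Recall that $k=\lfloor\beta_sxn/2\rfloor\ge1$, so $xn\ge2$. Define
\[
\rk(A)=\min\big(\{k\}\cup\{\delta(B):B\supseteq A,\ B\text{ small}\}\big).
\]
This function is integer valued and monotone, with $\rk(\emptyset)=0$, $\rk(\{v\})\le1$ and $\rk([n])=k$. If $\rk(A)<k$, then a set $B$ attaining the minimum satisfies
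\begin{equation}\label{eq:witness}
|A|\le|B|<k/\beta_s\le xn/2 .
\end{equation}

Suppose that $A$ and $A'$ both have rank less than $k$, with minimizers $B$ and $B'$. By \eqref{eq:witness} the set $B\cup B'$ is small, so
\[
\rk(A\cup A')+\rk(A\cap A')\le\delta(B\cup B')+\delta(B\cap B')\le\rk(A)+\rk(A').
\]
If $A$ or $A'$ has rank $k$, submodularity follows from monotonicity. Hence $\rk$ is the rank function of a matroid of rank $k$.

Let $(v,R)$ be a chosen pair. If $\rk(R)=k$, then $R$ spans $v$. Otherwise take a minimizer $B\supseteq R$. The set $B\cup\{v\}$ is small and $\delta(B\cup\{v\})\le\delta(B)$, so again $R$ spans $v$. We thus have an $(n,k,r,t)$ matroid. By \eqref{eq:witness} every nonspanning set has size less than $k/\beta_s$, that is, $d>n-k/\beta_s$.\done

\begin{thebibliography}{99}
\bibitem{BK} S. B. Balaji and P. V. Kumar, ``Bounds on the rate and minimum distance of codes with availability,'' arXiv:1611.00159.
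\bibitem{BGT} A. Bhattacharyya, S. Gopi, and A. Tal, ``Lower bounds for 2-query LCCs over large alphabet,'' in \emph{Proc. APPROX/RANDOM}, 2017.
\bibitem{BC} B. Bukh and D. Conlon, ``Rational exponents in extremal graph theory,'' \emph{J. Eur. Math. Soc.}, vol. 20, 2018.
\bibitem{DGGW} Z. Dvir, S. Gopi, Y. Gu, and A. Wigderson, ``Spanoids -- an abstraction of spanning structures, and a barrier for LCCs,'' arXiv:1809.10372.
\bibitem{DSW} Z. Dvir, S. Saraf, and A. Wigderson, ``Breaking the quadratic barrier for 3-LCC's over the reals,'' in \emph{Proc. STOC}, 2014.
\bibitem{FKR} U. Feige, M. Krivelevich, and D. Reichman, ``Contagious sets in random graphs,'' arXiv:1602.01751.
\bibitem{H} E. Hrushovski, ``A new strongly minimal set,'' \emph{Ann. Pure Appl. Logic}, vol. 62, 1993.
\bibitem{IS} E. Iceland and A. Samorodnitsky, ``On coset leader graphs of structured linear codes,'' arXiv:1802.01184.
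\bibitem{J} S. Janson, ``Large deviations for sums of partly dependent random variables,'' \emph{Random Structures Algorithms}, vol. 24, 2004.
\bibitem{JST} O. Janzer, B. Sudakov, and I. Tomon, ``Small subgraphs with large average degree,'' arXiv:2207.02170.
\bibitem{KC} S. Kadhe and R. Calderbank, ``Rate optimal binary linear locally repairable codes with small availability,'' arXiv:1701.02456.
\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.
\bibitem{KdW} I. Kerenidis and R. de Wolf, ``Exponential lower bound for 2-query locally decodable codes via a quantum argument,'' \emph{J. Comput. System Sci.}, vol. 69, 2004.
\bibitem{KM} P. K. Kothari and P. Manohar, ``An exponential lower bound for linear 3-query locally correctable codes,'' arXiv:2311.00558.
\bibitem{KF} S. Kruglik and A. Frolov, ``Bounds and constructions of codes with all-symbol locality and availability,'' arXiv:1702.01314.
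\bibitem{KW} P. Kuang and Y. Wang, ``A phase transition for small dense subhypergraphs,'' arXiv:2609.23720.
\bibitem{SS} S. Shelah and J. Spencer, ``Zero-one laws for sparse random graphs,'' \emph{J. Amer. Math. Soc.}, vol. 1, 1988.
\bibitem{TB} I. Tamo and A. Barg, ``Bounds on locally recoverable codes with multiple recovering sets,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{TBF} I. Tamo, A. Barg, and A. Frolov, ``Bounds on the parameters of locally recoverable codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 62, 2016.
\bibitem{WZ} A. Wang and Z. Zhang, ``Repair locality with multiple erasure tolerance,'' \emph{IEEE Trans. Inform. Theory}, vol. 60, 2014.
\bibitem{WZL} A. Wang, Z. Zhang, and M. Liu, ``Achieving arbitrary locality and availability in binary codes,'' in \emph{Proc. IEEE ISIT}, 2015.
\end{thebibliography}
\end{document}
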